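# EVERY SUBMODULAR FUNCTION ON THE IMBALANCE LATTICE OF BINARY TREES CAN BE MINIMIZED IN STRONGLY POLYNOMIAL TIME

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parker and Ram showed that the cost of a prefix code is submodular on the *imbalance lattice* of binary trees, and offered this as a reason why optimal codes are easy to find. We prove that submodularity alone is enough. Any rational-valued submodular function on this lattice, given by a value oracle, can be minimized in time strongly polynomial in the number of leaves, although the lattice is in general neither modular nor semidistributive. The same holds for the dominance (majorization) lattice of partitions of $n$ and for the Tamari lattice of order $n$, in time strongly polynomial in $n$. The first two results follow from a theorem on lattices of integer sequences in which each entry is bounded below by a monotone, nonexpansive function of its two neighbors. Its running time is polynomial in the length and the range of the sequences. Exponentially many evaluations can be necessary if the bounds may involve second neighbors, or may have Lipschitz constant 2. The main tool is a form of Edmonds' greedy algorithm that does not need distributivity. It also extends Lovász's convexity characterization of submodularity to these sequence lattices and to all finite join- or meet-semidistributive lattices.

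**Key words.** submodular function minimization, imbalance lattice, Huffman coding, majorization, dominance order, Tamari lattice, semidistributive lattices, greedy algorithms, ellipsoid method

**AMS subject classifications.** 90C27, 68Q25, 06B05, 94A45, 05C05, 05A17

## 1. Introduction.

Huffman's algorithm finds an optimal code among exponentially many candidates, but says little about which other objectives could be optimized over the same candidates. Parker and Ram [19] looked for a structural explanation of its success. They ordered the path-length sequences of binary trees by imbalance, showed that this ordering is a lattice, and showed that weighted path-length is submodular on it. Since submodularity is a discrete counterpart of convexity, they suggested that it helps to account for the existence of efficient algorithms.

This explanation needs an algorithm that uses submodularity and nothing else. The classical minimization algorithms [9, 12, 21] require a distributive lattice. Their extensions [7, 13, 14, 18] treat direct products of explicitly listed lattices. The imbalance lattice is exponentially large, is not modular, and is not a direct product. Local search is no substitute, since it can fail even for weighted path-length [19, §5.1].

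We supply the missing algorithm. **Every rational-valued submodular function on the imbalance lattice of trees with $n$ leaves can be minimized from a value oracle in time strongly polynomial in $n$** (Theorem 5.3).

The proof applies to what we call **path lattices**. These consist of integer sequences in which each entry is at least a monotone, nonexpansive function of its two neighbors. The running time is polynomial in the length and the range of the sequences. The majorization ordering on partitions of $n$ is another example. The theorem fails, with an exponential lower bound, if either the distance or the Lipschitz constant in this definition is raised from 1 to 2 (Theorem 5.4).

Our method rests on a chain of **cores**, obtained by peeling a lattice from the top. Under a splitting condition, minimization over the whole lattice reduces to minimization between consecutive cores. In a path lattice, consecutive cores differ by at most one in each entry, and intervals this thin can be handled directly.

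Cores have two further uses. They extend Lovász's theorem on submodularity and convexity to path lattices and to all finite join- or meet-semidistributive lattices (Theorem 3.8). They also give a strongly polynomial algorithm for the other familiar lattice of binary trees, the rotation or Tamari lattice (Theorem 6.2).

## 2. Trees, Partitions, and Path Lattices.

### 2.1. Lattices and Submodular Functions.

All lattices here are finite, with least element $\bot$ and greatest element $\top$. We write $[a,b]=\{x: a\le x\le b\}$. We write $m\lessdot b$, and call $m$ a **lower cover** of $b$, if $[m,b]$ has exactly two elements. A **run** is a set of consecutive integers.

A function $f:L\to\mathbb Q$ is **submodular** if $f(x\wedge y)+f(x\vee y)\le f(x)+f(y)$ for all $x,y$. We use two instances of this inequality. For $u\le v$ and any $x$,

$$f(x\wedge v)-f(x\wedge u)\ \ge\ f((x\wedge v)\vee u)-f(u), \tag{2.1}$$

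$$[f(x\vee u)-f(u)]-[f(x\vee v)-f(v)]\ \ge\ f((x\vee u)\wedge v)-f(u). \tag{2.2}$$

Algorithms access $f$ only by evaluating it. An algorithm is **strongly polynomial** in given size parameters if its number of evaluations and arithmetic operations is polynomial in them, and the numbers it uses have length polynomial in these parameters and in the length of the values of $f$.

### 2.2. Path Lattices.

DEFINITION 2.1. *Fix positive integers $h,R$, boundary values $x_0,x_{h+1}\in\{0,\dots,R\}$, and* **rules** *$\varphi_1,\dots,\varphi_h:\{0,\dots,R\}^2\to\{0,\dots,R\}$ satisfying*

$$\varphi_t(u',v')\ \le\ \varphi_t(u,v)+\max(0,\ u'-u,\ v'-v). \tag{2.3}$$

*A sequence $x\in\{0,\dots,R\}^h$ is* **admissible** *if $x_t\ge\varphi_t(x_{t-1},x_{t+1})$ for $1\le t\le h$. Given an admissible sequence $\top$, the admissible sequences $x\le\top$, ordered entrywise, form a* **path lattice**.

Condition (2.3) says that each rule is monotone, and nonexpansive in the maximum norm. A path lattice is given to an algorithm by its boundary values, its top, and the tables of its rules.

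The meet in a path lattice $L$ is the entrywise minimum. Hence every integer sequence $y\le\top$ has a least element $\operatorname{cl}(y)$ of $L$ above it. It is found by raising negative entries to 0 and then repeatedly raising an entry that violates its rule. The join of $x$ and $y$ is $\operatorname{cl}(\max(x,y))$.

For $m\in L$ put
$$m^{\uparrow}=\min(m+1,\top),$$
where 1 is added to all $h$ entries. Then $m^\uparrow\in L$. Indeed, rule $t$ holds by monotonicity if $m^\uparrow_t=\top_t$, and by (2.3) otherwise.

### 2.3. Thin Intervals and Covers.

An interval $[a,b]$ of a path lattice is **thin** if $b\le a+1$. Its elements have the form $a+1_X$, where $1_X$ is the incidence vector of a set of positions.

DEFINITION 2.2. *A* **bridged path** *consists of a row of* **sites***, some* **arrows** *$t\to t'$ between adjacent sites, and some sites called* **bridges***. A bridge has two neighbors, and no arrow enters it. A set $X$ of sites* **forces** *$t$ if an arrow leads from $X$ to $t$, or if $t$ is a bridge with both neighbors in $X$. A set is* **closed** *if it contains every site that it forces.*

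THEOREM 2.3. *For each thin interval $[a,b]$, one can construct in polynomial time a bridged path whose closed sets are exactly the sets $X$ with $a+1_X\in[a,b]$.*

*Proof.* The sites are the positions with $b_t=a_t+1$, in their natural order. Let $y=a+1_X$ for a set $X$ of sites. If $y_t=b_t$ then rule $t$ holds, since $y\le b$. At a site $t\notin X$, rule $t$ holds if neither position $t\pm1$ is in $X$, and its failure is monotone in $X$.

Draw an arrow into $t$ from a neighboring site if raising that site alone violates rule $t$. Make $t$ a bridge if it receives no arrow, but raising both neighboring sites violates the rule. □

THEOREM 2.4. *If $m\lessdot b$ in a path lattice, then $b=m+1_D$ for a run $D=\{s,\dots,s'\}$. Moreover,*

$$m_{t+1}=\max\{v:\varphi_t(m_{t-1},v)\le m_t\}\qquad(s\le t<s'). \tag{2.4}$$

*Proof.* Since $m<m^\uparrow\wedge b\le b$, we have $b\le m^\uparrow$. So $b=m+1_D$ for some set $D$, and the only closed sets of $[m,b]$ are $\emptyset$ and $D$.

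Let $t$ be any member of $D$ but the last. The set $\{t'\in D:t'>t\}$ is not closed, and the only way this can happen is that $t+1\in D$ and $t+1\to t$. Thus $D$ is a run, and
$$\varphi_t(m_{t-1},m_{t+1}+1)>m_t\ge\varphi_t(m_{t-1},m_{t+1}).\qquad\square$$

### 2.4. The Imbalance and Dominance Lattices.

Consider binary trees with $n\ge3$ leaves in which every internal node has two children. The **path-length sequence** of a tree is the sorted list of its leaf depths. A **balancing exchange** replaces entries $p,\ q+1,\ q+1$ by $p+1,\ p+1,\ q$, where $p<q$. In the **imbalance lattice** [19], one sequence lies below another if it can be reached from it by balancing exchanges. Foldes and Radeleczki [5] give another proof that this is a lattice.

In the **dominance lattice** [3], the partitions of $n$ are ordered by comparing their partial sums, with the parts in descending order.

THEOREM 2.5. *The dominance lattice, and the order dual of the imbalance lattice, are isomorphic to path lattices with $h,R\le n$.*

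*Proof.* The partial sums of partitions of $n$ are the admissible sequences for $x_0=0$, $x_n=n$, $\varphi_t(u,v)=\lceil(u+v)/2\rceil$, and $\top=\langle n\cdots n\rangle$.

For trees we count internal nodes by level, as in [15]. The **profile** of a tree is the sequence in which $x_d$ is the number of internal nodes of depth less than $d$. Thus $x_0=0$ and $x_{n-1}=n-1$. Put $\nu_d=x_{d+1}-x_d$. There are $2\nu_{d-1}-\nu_d$ leaves at depth $d$, so the profile and the path-length sequence determine each other. Take $h=n-2$ and
$$\varphi_d(u,v)=\lceil(2u+v)/3\rceil,\qquad \top_d=\min(2^d-1,\ n-1).$$

Rule $d$ says that $\nu_d\le2\nu_{d-1}$, so every profile lies in this path lattice. Conversely, let $x$ lie in it. No $\nu_d$ is negative, since all later ones would then be negative, whereas $\nu_{n-2}\ge0$. Also $\nu_0=1$, since $\nu_0\le1$ and the $\nu_d$ are not all zero. A tree with profile $x$ can now be built level by level.

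A balancing exchange increases $\nu_p$ by one and decreases $\nu_q$ by one, so it adds 1 to $x_{p+1},\dots,x_q$. Conversely, if two profiles differ in this way, their leaf counts differ by this exchange. By Theorem 2.4 every cover has this form. So the two orderings are dual. □

Passing to the order dual does not affect submodularity. Table 2.1 shows an example from [19] in terms of profiles. The entrywise maximum is not a tree, which is why algorithms for integer vectors do not apply directly.

| | profile | path-length sequence |
|---|---|---|
| $x$ | ⟨1 2 4 8 8 8 8⟩ | ⟨1 4 4 4 4 4 4 4 4⟩ |
| $y$ | ⟨1 3 4 5 7 8 8⟩ | ⟨2 2 2 3 5 5 5 6 6⟩ |
| $x\wedge y$ | ⟨1 2 4 5 7 8 8⟩ | ⟨1 3 3 3 5 5 5 6 6⟩ |
| $\max(x,y)$ | ⟨1 3 **4** 8 8 8 8⟩ | none |
| $x\vee y$ | ⟨1 3 **5** 8 8 8 8⟩ | ⟨2 2 3 4 4 4 4 4 4⟩ |

TABLE 2.1. *Meet and join of two profiles for $n=9$.*

A lattice is **join-semidistributive** if $x\vee y=x\vee z$ implies $x\vee y=x\vee(y\wedge z)$. The dual property is **meet-semidistributivity**. The imbalance lattice has neither property in general. Starting from the tree ⟨2 2 3 3 4 4 5 5 6 6 7 7 8 8 8 8⟩, raise $x_3,\dots,x_6$ by one. This spans a thin interval with sites $3,4,5,6$, bridges $4,5$, and no arrows. In it:

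- $\{4\}$ is disjoint from $\{3\}$ and from $\{5\}$, but lies below their join;
- $\{3,6\}$ joins to the top with $\{4\}$ and with $\{5\}$, but not with their meet;
- $\{3\}$, $\{3,4\}$ and $\{5\}$ generate a pentagon, so modularity fails as well.

## 3. A Greedy Algorithm without Distributivity.

Edmonds' greedy algorithm [4] turns an ordering of a ground set into a linear lower bound for a submodular set function. We replace the elements of the ground set by yes/no questions about a lattice element.

### 3.1. Tests and Greedy Vectors.

DEFINITION 3.1. *A* **test system** *for $L$ is a list of $K$ subsets of $L$, called* **tests***, with an acyclic precedence relation in which one test precedes another only if it contains it. For $x\in L$, the vector $\chi(x)\in\{0,1\}^K$ records which tests contain $x$. An* **ordering** *is a numbering $E_1,\dots,E_K$ of the tests that respects precedence.*

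*Given an ordering, a* **greedy vector** *for $f$ is a vector $g\in\mathbb Q^K$, together with a chain $\bot=c_0\le\cdots\le c_K=\top$, such that*

- (G1) *$g\cdot\chi(x)\le f(x)-f(\bot)$ for all $x\in L$;*
- (G2) *$g_1+\cdots+g_k\ge f(c_k)-f(\bot)$ for $0\le k\le K$.*

*Here $g_k$ is the weight on $E_k$. The $k$th* **block** *of the chain is $[a,b]=[c_{k-1},c_k]$. A* **block vector** *for it is a vector $g\in\mathbb Q^K$ such that*

- (B1) *$g\cdot\chi(x)\le f(x\wedge b)-f(x\wedge a)$ for all $x\in L$;*
- (B2) *$g_1+\cdots+g_K=f(b)-f(a)$;*
- (B3) *$g_i\ge0$ for $i<k$, and $g_i\le0$ for $i>k$.*

When $a=b$, the zero vector is a block vector.

THEOREM 3.2. *A sum of block vectors, one for each block, is a greedy vector.*

*Proof.* The inequalities (B1) telescope to (G1). By (B2) and (B3), the first $r$ entries of the $k$th block vector have sum at least $0$ if $r<k$, and at least $f(c_k)-f(c_{k-1})$ if $r\ge k$. Summing over $k$ gives (G2). □

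Greedy vectors suffice for minimization. We use the ellipsoid method in the same way as Mizutani [18, §3.2], and need two published results.

- *Grötschel, Lovász and Schrijver* [9, Theorem 6.4.1]. Given a strong separation oracle for a nonempty polyhedron in $\mathbb R^K$, and a bound on the encoding length of each of its defining inequalities, one can find a point of the polyhedron in oracle time polynomial in $K$ and this bound.
- *Frank and Tardos* [6]. Given $w\in\mathbb Q^d$, one can compute in strongly polynomial time an integer vector $\tilde w$, of encoding length polynomial in $d$, such that $\tilde w\cdot z$ and $w\cdot z$ have the same sign for every $z\in\{-1,0,1\}^d$.

THEOREM 3.3. *Suppose that we know the precedence relation of a test system, and have a subroutine that returns a greedy vector and its chain for any ordering. Then $f$ can be minimized with a number of subroutine calls polynomial in $K$, and additional work strongly polynomial in $K$.*

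*Proof.* We answer a separation query $p\in\mathbb Q^K$ as follows. All vectors $\chi(x)$ satisfy $0\le z_E\le1$, and $z_E\ge z_{E'}$ whenever $E$ precedes $E'$. If $p$ violates one of these inequalities, return it.

Otherwise choose an ordering along which $p$ is nonincreasing, and call the subroutine. Record the chain, and put $\gamma=\min_k f(c_k)-f(\bot)$. Round $(g,\gamma)$ to $(\tilde g,\tilde\gamma)$ by the Frank–Tardos algorithm, and return the inequality
$$\tilde g\cdot z\le\tilde\gamma-1 .$$
The point $p$ is a convex combination of the incidence vectors of the initial segments of the ordering, including the empty one. By (G2), each of these satisfies $g\cdot z\ge\gamma$, and hence $\tilde g\cdot z\ge\tilde\gamma$. So in all cases $p$ violates the returned inequality.

Run the algorithm of [9] with these answers, for at most the polynomial number of steps that it needs when the polyhedron is a single 0/1 point. If it outputs a point, treat that point as one more query. Return the best recorded element.

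Let $x^*$ be a minimizer, and suppose that no recorded element is one. By (G1), every call then has $g\cdot\chi(x^*)<\gamma$, so $\chi(x^*)$ satisfies every returned inequality. All answers were therefore correct for the polyhedron $\{\chi(x^*)\}$, and the point output was $\chi(x^*)$. But this point violates the last inequality returned, a contradiction. □

### 3.2. The Chain of Cores.

DEFINITION 3.4. *The* **cover test** *of $m\lessdot b$ is*
$$E(m,b)=\{x\in L: x\wedge b\not\le m\}.$$
*A* **cover system** *is a test system of distinct sets that includes all cover tests, with strict containment as its precedence relation.*

*Given an ordering of a cover system, the* **rank** *of $m\lessdot b$ is the index $i$ with $E(m,b)=E_i$. An element $b$ is* **$k$-supported** *if all covers $m\lessdot b$ have rank at most $k$.*

THEOREM 3.5. *If $u$ is $k$-supported, $u\le b$, and $m\lessdot b$ has rank greater than $k$, then $u\le m$. Consequently there is a greatest $k$-supported element $c_k$. It is reached from $\top$ by descending along covers of rank greater than $k$ for as long as possible. These elements satisfy $\bot=c_0\le\cdots\le c_K=\top$.*

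*Proof.* Suppose $u\not\le m$, and choose $m'$ with $u\wedge m\le m'\lessdot u$. If $x\wedge b\le m$, then $x\wedge u\le u\wedge m\le m'$. Hence $E(m,b)\supseteq E(m',u)$, and $m\lessdot b$ has rank at most $k$, a contradiction.

So the descent stays above every $k$-supported element, and it stops at one. The last assertion is immediate from the definition. □

We call $c_k$ the $k$th **core**, since the descent resembles the peeling of low-degree vertices from a graph [17]. For a cover system, "block" will always refer to this chain. In a Boolean lattice the cover tests ask whether a set contains a given element, and the cores are the initial segments used by Edmonds.

### 3.3. Block Vectors from Splittings.

DEFINITION 3.6. *An interval $[z,b]$ with $z<b$* **splits** *if it has elements $j>z$ and $m\lessdot b$ such that every $y\in[z,b]$ satisfies $y\ge j$ or $y\le m$.*

It is enough to find such a pair with $m<b$, since $m$ can be enlarged. Decompositions of a lattice into an ideal and a filter are studied in [2].

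THEOREM 3.7. *Let $f$ be submodular, and let $[a,b]$ be the $k$th block for an ordering of a cover system. If every nontrivial subinterval of $[a,b]$ splits, then $[a,b]$ has a block vector. Given lower covers, their ranks, and splittings, it can be constructed with at most $\lambda+1$ minimizations of $f$ over subintervals of $[a,b]$, where $\lambda$ is the length of a longest chain in $[a,b]$.*

*Proof.* Let $c$ minimize $f$ on $[a,b]$. Starting from $g=0$, we make two passes away from $c$.

*The downward pass* starts at $z=c$, and maintains that $z$ minimizes $f$ on $[a,z]$. If $z>a$, then $z$ is not $(k-1)$-supported, so some $m\lessdot z$ has rank at least $k$. Theorem 3.5 gives $a\le m$. Let $z'$ minimize $f$ on $[a,m]$. Add the weight $f(z)-f(z')\le0$ to the test $E(m,z)$, and continue from $z'$.

For $x\in L$ put $y=(x\wedge z)\vee z'$. By (2.1),
$$f(x\wedge z)-f(x\wedge z')\ge f(y)-f(z').$$
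The right side is at least $f(z)-f(z')$, because $y\in[a,z]$. If $x\notin E(m,z)$, it is at least 0, because then $y\in[a,m]$. Summing over the pass, its contribution to $g\cdot\chi(x)$ is at most $f(x\wedge c)-f(x\wedge a)$.

*The upward pass* starts at $z=c$, and maintains that $z$ minimizes $f$ on $[z,b]$. If $z<b$, split $[z,b]$ by $j$ and $m$. The cover $m\lessdot b$ has rank at most $k$, since $b$ is $k$-supported. Let $z'$ minimize $f$ on $[j,b]$. Add the weight $f(z')-f(z)\ge0$ to the test $E(m,b)$, and continue from $z'$.

For $x\in L$ put $\bar x=x\wedge b$ and $y=(\bar x\vee z)\wedge z'$. By (2.2),
$$[f(\bar x\vee z)-f(z)]-[f(\bar x\vee z')-f(z')]\ge f(y)-f(z).$$
The right side is at least 0, because $y\in[z,b]$. If $x\in E(m,b)$, then $\bar x\vee z\not\le m$, so $\bar x\vee z\ge j$. In that case $y\in[j,b]$, and the right side is at least $f(z')-f(z)$. The brackets telescope, and the last one is $f(b)-f(b)=0$. So this pass contributes at most
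$$f(\bar x\vee c)-f(c)\le f(x\wedge b)-f(x\wedge c).$$

Adding the two passes gives (B1). The weights sum to $f(b)-f(a)$, and their signs and ranks give (B3). The elements visited form a chain in $[a,b]$, which bounds the number of minimizations. □

### 3.4. Submodularity as Convexity.

Lovász [16] proved that a set function is submodular exactly when its piecewise linear extension is convex. In discrete terms, a sum $\sum_i f(X^i)$ never increases when the sets $X^i$ are replaced by the chain of level sets of $\sum_i1_{X^i}$. Pinelis [20] studies such rearrangement inequalities on distributive lattices, and Hirai [10] gives a metric version of Lovász's theorem for modular lattices.

Cores provide the level sets in our setting. Given $x^1,\dots,x^N\in L$, let $\kappa_r$ be the greatest $b$ such that each test $E(m,b)$, $m\lessdot b$, contains at least $r$ of the $x^i$, counted with repetition. The proof below shows that these elements exist and form a chain.

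THEOREM 3.8. *Let $L$ be join-semidistributive, meet-semidistributive, or a path lattice. Then $f$ is submodular* **iff***, for all $N$ and all $x^1,\dots,x^N\in L$,*

$$f(\kappa_1)+\cdots+f(\kappa_N)\ \le\ f(x^1)+\cdots+f(x^N). \tag{3.1}$$

*Proof.* We first check the hypothesis of Theorem 3.7. If $L$ is join-semidistributive and $z\le m\lessdot b$, the elements of $[z,b]$ not below $m$ are those whose join with $m$ is $b$. They are closed under meets, so their least member splits $[z,b]$ with $m$. The meet-semidistributive case is dual. For path lattices the hypothesis follows from Theorems 5.1 and 5.2, whose proofs do not use the present theorem.

Let $f$ be submodular. Order a cover system so that the number of $x^i$ in a test is nonincreasing, breaking ties in accordance with containment. If exactly $k_r$ tests contain at least $r$ of the $x^i$, then $\kappa_r=c_{k_r}$. Theorems 3.2 and 3.7 give a greedy vector $g$, and
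$$\sum_i\big(f(x^i)-f(\bot)\big)\ \ge\ \sum_i g\cdot\chi(x^i)\ =\ \sum_{r=1}^N(g_1+\cdots+g_{k_r})\ \ge\ \sum_{r=1}^N\big(f(\kappa_r)-f(\bot)\big).$$

Conversely, take $N=2$. The condition on $b$ for $r=2$ says that $b\le x^1\wedge x^2$. For $r=1$ it says that $b=(x^1\wedge b)\vee(x^2\wedge b)$. So $\kappa_2=x^1\wedge x^2$ and $\kappa_1=x^1\vee x^2$, and (3.1) is submodularity. □

Some hypothesis on $L$ is needed. For the height function and the three atoms of the five-element diamond, (3.1) would read $4\le3$.

## 4. Minimization over Thin Intervals.

Theorem 3.7 calls for minimization inside blocks. A block of a bridged path can be almost the whole path, so recursion would not give a polynomial bound. We construct these block vectors directly instead.

### 4.1. The Blocks of a Bridged Path.

Two sites with arrows in both directions belong to the same closed sets, and neither is a bridge. Merging such sites, we may assume that the arrows are acyclic. Number the sites $1,\dots,h$.

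The meet of closed sets is their intersection, and

$$X\vee Y=X\cup Y\cup\{\text{bridges with both neighbors in }X\cup Y\}. \tag{4.1}$$

The right side is closed because all neighbors of the added bridges are already present.

We use the $2h-1$ tests
$$U_t=\{X:t\in X\},\qquad W_{\{t,t+1\}}=\{X:X\cap\{t,t+1\}\ne\emptyset\}.$$
The test $W_{\{t,t+1\}}$ precedes $U_t$ and $U_{t+1}$, and $U_{t'}$ precedes $U_t$ whenever $t\to t'$.

Fix an ordering. At time $k$, call a site $t$ **marked** if $U_t$ is among the first $k$ tests. A **gap** is a maximal run of unmarked sites. A gap is **filled** if all its sites are bridges, and the $W$-test of each adjacent pair inside it is among the first $k$ tests. Let $C_k$ consist of the marked sites and the filled gaps.

Each $C_k$ is closed. Arrows from marked sites lead to marked sites, and all neighbors of a site in a filled gap lie in $C_k$. A bridge outside $C_k$ with both neighbors in $C_k$ would be a one-site gap, and so would be filled.

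Every part of a filled gap stays marked or filled as $k$ grows. Also $C_0=\emptyset$, since site 1 is not a bridge. So the $C_k$ form a chain from $\emptyset$ to the set of all sites.

THEOREM 4.1. *Suppose $A=C_{k-1}$ differs from $B=C_k$. Then $B\setminus A$ is a run, consisting of a nonempty run $Z$ and a possibly empty* **arm** *on each side of $Z$. For an arm site $t$, let $t^*$ be its neighbor in the direction of $Z$. Then:*

(a) *a closed set belongs to $E_k$ iff it meets $Z$;*

(b) *each arm site $t$ is a bridge with both neighbors in $B$, the test $W_{\{t,t^*\}}$ comes before $E_k$, and $U_t$ comes after $E_k$;*

(c) *$B\setminus Q$ is closed for every run $Q$ with $Z\subseteq Q\subseteq B\setminus A$, and $B\setminus Z\lessdot B$.*

*Proof.* Suppose first that $E_k=W_{\{s,s+1\}}$. The marked sites do not change, so $B\setminus A$ is one newly filled gap, containing $s$ and $s+1$. Take $Z=\{s,s+1\}$. Then (a) and (b) follow from the definitions. No site of $Q$ is forced by $B\setminus Q$, since each is a bridge with a neighbor in $Q$. No site outside $B$ is forced, since $B$ is closed. Adding either site of $Z$ to $B\setminus Z$ forces the other. This proves (c).

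Now suppose that $E_k=U_s$. At time $k-1$ the site $s$ lay in a gap $G$, which was unfilled since $A\ne B$. So $B\setminus A$ consists of $s$ and those of the two sides of $G\setminus\{s\}$ that are filled at time $k$. Let $Z$ consist of $s$ and those of its neighbors in $B\setminus A$ that have an arrow to $s$. Then (a) is clear. So is (b), once we recall that the $W$-tests involving $s$ precede $U_s$.

For (c), each site of $Q$ other than $s$ is a bridge with a neighbor in $Q$. It remains to show that $B\setminus Q$ does not force $s$.

- Suppose $t\to s$ with $t\in B\setminus Q$. By the choice of $Z$ we have $t\in A$. Hence $t\notin G$, so $t$ was marked at time $k-1$. But then $s$ was marked too, a contradiction.
- Suppose $s$ is a bridge with both neighbors in $B$. Then each side of $G\setminus\{s\}$ is empty or filled at time $k$. Since the $W$-tests involving $s$ precede $U_s$, the gap $G$ was filled at time $k-1$, a contradiction.

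Finally, adding any site of $Z$ to $B\setminus Z$ brings in $s$. The other sites of $Z$ are then bridges with both neighbors present. So $B\setminus Z\lessdot B$. □

### 4.2. Closing a Block from Both Ends.

By (b), each arm site has an earlier test that can carry a positive weight, and a later test that can carry a negative one. We advance along the two arms together, so that these two uses do not interfere.

THEOREM 4.2. *A submodular function on the closed sets of a bridged path can be minimized in time strongly polynomial in the number of sites.*

*Proof.* By Theorems 3.2 and 3.3, it suffices to construct a block vector for $[A,B]$ as in Theorem 4.1.

*The construction.* We walk from $A$ to $B\setminus Z$ through sets $D=B\setminus Q$ of the kind in (c). If $Q\ne Z$, let $T$ be the set of ends of $Q$ that are arm sites, so that $|T|$ is 1 or 2. By (c), $D\cup S$ is closed for every $S\subseteq T$. Hence $\delta(S)=f(D\cup S)-f(D)$ is a submodular set function on $T$.

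If $\delta\ge0$ throughout, call the step **rising** and put $M=T$. Otherwise call it **falling** and let $M$ minimize $\delta$. The step goes from $D$ to $D\cup M$.

There are numbers $\gamma_t$, $t\in M$, nonnegative for a rising step and nonpositive for a falling one, such that
$$\sum_{t\in M}\gamma_t=\delta(M),\qquad \sum_{t\in S}\gamma_t\le\delta(S)\quad(S\subseteq M).$$
This is trivial if $|M|=1$. For $M=\{s,t\}$, take $\gamma_s=\min(\delta(\{s\}),\delta(M))$ in a rising step and $\gamma_s=\min(\delta(\{s\}),0)$ in a falling one, and put $\gamma_t=\delta(M)-\gamma_s$. The claims follow from $\delta(M)\le\delta(\{s\})+\delta(\{t\})$ and the choice of $M$.

Place the weight $\gamma_t$ on $W_{\{t,t^*\}}$ in a rising step, and on $U_t$ in a falling step. A **final** step goes from $B\setminus Z$ to $B$, and places $\gamma_Z=f(B)-f(B\setminus Z)$ on $E_k$. Property (B2) holds by construction, and (B3) holds by (b).

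*Proof of* (B1). The tests used concern only sites of $B$, so we may assume that the closed set $X$ lies in $B$. For any closed $Y$ and any step from $D$ to $D'$, inequality (2.1) gives

$$f(Y\cap D')-f(Y\cap D)\ \ge\
\begin{cases}
\sum_{t\in M\cap Y}\gamma_t&\text{in a rising or falling step},\\
\gamma_Z&\text{in the final step, if $Y$ meets $Z$},\\
0&\text{in the final step otherwise.}
\end{cases}\tag{4.2}$$

Let $S_1\subset\cdots\subset S_q$ be the sets at which rising steps begin, where possibly $q=0$. Put $S_{q+1}=B$ and $Y_i=X\vee S_i$. By (2.1), $f(X)-f(X\cap S_1)\ge f(X\vee S_1)-f(S_1)$. Applying (2.2) to each pair $S_i\subset S_{i+1}$ and summing, we get

$$f(X)-f(X\cap A)\ \ge\ [f(X\cap S_1)-f(X\cap A)]+\sum_{i=1}^q[f(Y_i\cap S_{i+1})-f(Y_i\cap S_i)]. \tag{4.3}$$

Expand each bracket as a telescoping sum over its steps, and apply (4.2). The first bracket has no rising step. So its lower bound counts each of its weights exactly when $X$ belongs to the test carrying that weight.

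We claim the same for the bracket with $Y_i$. Write $S_i=B\setminus Q$. The first step is rising, and each site $t$ that it adds is a bridge with its outer neighbor in $S_i$ and with $t^*\in Q$. By (4.1),
$$t\in Y_i\iff X\in W_{\{t,t^*\}}.$$
Every other arm site $t$ treated in this bracket belongs to a falling step, and has both neighbors in $Q$. As $X$ is closed, (4.1) gives $t\in Y_i$ iff $X\in U_t$. Lastly, $Y_i$ meets $Z$ iff $X$ does, because $B\setminus Z$ is a closed set containing $S_i$. This proves the claim.

The right side of (4.3) is therefore at least $g\cdot\chi(X)$, which is (B1). □

## 5. Minimization over the Imbalance Lattice.

### 5.1. Blocks of Path Lattices are Thin.

THEOREM 5.1. *For any ordering of a cover system of a path lattice, every block is thin.*

*Proof.* Let $[a,b]$ be the $k$th block, and put $u=\operatorname{cl}(b-1)$. It suffices to show that $u$ is $(k-1)$-supported, for then $b-1\le u\le a$.

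Let $m\lessdot u$. By the minimality of $u$, there is a position $s$ with $m_s\le b_s-2$. So $b\not\le m^\uparrow$, and we can choose $m'$ with $b\wedge m^\uparrow\le m'\lessdot b$.

If $x\wedge u\le m$, then $\min(x_t,b_t-1)\le m_t$ for all $t$. Hence $x\wedge b\le m^\uparrow$, and so $x\wedge b\le m'$. This proves
$$E(m,u)\supseteq E(m',b).$$
The containment is strict. The element $m^\uparrow$ is not in $E(m',b)$, but it is in $E(m,u)$, since $\min(m^\uparrow_s,u_s)=m_s+1$. Thus the rank of $m\lessdot u$ is less than the rank of $m'\lessdot b$, which is at most $k$. □

THEOREM 5.2. *Every nontrivial thin interval splits, and a splitting can be found in polynomial time.*

*Proof.* In its bridged path, take the largest $r\ge1$ with $r\to r-1\to\cdots\to1$. The complement of $\{1,\dots,r\}$ is closed. Every closed set not contained in this complement contains site 1, and hence contains the closure of $\{1\}$. Enlarge the complement to a maximal proper closed set by trying the sites one at a time. □

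### 5.2. The Algorithm.

THEOREM 5.3. *A rational-valued submodular function on a path lattice, given by a value oracle, can be minimized deterministically in time strongly polynomial in $h$ and $R$. In particular, this can be done in time strongly polynomial in $n$ on the imbalance lattice of binary trees with $n$ leaves, and on the dominance lattice of partitions of $n$.*

*Proof.* We first construct a small cover system. By Theorem 2.4, each cover test has the form
$$\{x\in L: x_t>m_t\text{ for some }t\text{ with }s\le t\le s'\},$$
where $m_{s+1},\dots,m_{s'}$ are determined from $m_{s-1}$ and $m_s$ by (2.4). List these sets for all choices of $s,s',m_{s-1},m_s$ for which the recursion is defined. There are at most $h^2(R+1)^2$ of them.

Each listed set consists of the elements that lie above at least one of the generators
$$\operatorname{cl}\big((m_t+1)1_{\{t\}}\big)\qquad(s\le t\le s',\ \ m_t<\top_t).$$
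So one listed set is contained in another iff its generators belong to the other. In polynomial time we can therefore remove duplicates, compute precedence, and identify the test of any given cover. The lower covers of $b$ can also be listed. They are the maximal members of $L$ among the $O(h^2)$ sequences $b-1_D$, where $D$ is a nonempty run.

Given an ordering, compute the cores by Theorem 3.5. Each descent has at most $hR$ steps. By Theorem 5.1, all subintervals of blocks are thin. Theorem 5.2 supplies their splittings, and Theorems 2.3 and 4.2 let us minimize $f$ on them. Theorems 3.7 and 3.2 now produce a greedy vector in strongly polynomial time, and Theorem 3.3 finds a minimizer.

The two special cases follow from Theorem 2.5. □

The algorithm nests two uses of the ellipsoid method, and its polynomial has high degree. For weighted path-length itself, Huffman's algorithm is far faster.

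### 5.3. Both Conditions on the Rules are Needed.

THEOREM 5.4. *Relax Definition 2.1 in either of the following ways:*

(i) *each rule remains monotone and nonexpansive, but may also depend on $x_{t-2}$ and $x_{t+2}$;*

(ii) *each rule remains a monotone function of $x_{t-1}$ and $x_{t+1}$, but may have Lipschitz constant 2.*

*In each case there are lattices with $R\le2$ on which any algorithm that minimizes submodular functions with success probability at least $2/3$ needs $2^{\Omega(h)}$ evaluations.*

*Proof.* Let $\mathcal K$ be a family of sets closed under taking subsets, with $N$ maximal members. Adjoin a new top element to obtain a lattice. For a maximal member $H$, define
$$f_H(H)=-1,\qquad f_H(\top)=0,\qquad f_H(X)=|X|\ \text{ otherwise}.$$

To check submodularity, take incomparable $X,Y$. Their meet is not $H$. If neither of them is $H$, use $f_H(X\vee Y)\le|X\cup Y|$. If $X=H$, the join is $\top$, and the required inequality is $|H\cap Y|\le|Y|-1$.

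The unique minimizer is $H$, and an evaluation reveals only whether its argument is $H$. So for uniformly random $H$, an algorithm with $q$ evaluations succeeds with probability at most $(q+1)/N$.

We realize such lattices by rules, with entries outside $1,\dots,h$ equal to 0. For (i), take $R=1$ and require
$$x_t\ge\max\big(\min(x_{t-2},x_{t-1}),\ \min(x_{t+1},x_{t+2})\big).$$
The admissible sequences are the all-1 sequence and those with no two adjacent 1s. Choosing one position from each pair $\{3i-2,3i-1\}$ gives a member of $\mathcal K$, and no two different choices lie in a common member. So $N\ge2^{\lfloor h/3\rfloor}$.

For (ii), take $R=2$ and require $x_t=2$ whenever $x_{t-1}+x_{t+1}\ge2$. The admissible sequences are the all-2 sequence and the 0/1 sequences with no two 1s at distance two. The pairs $\{5i-4,5i-2\}$ give $N\ge2^{\lfloor h/5\rfloor}$. □

### 5.4. Submodular Minimization beyond Distributive Lattices.

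For set functions, strongly polynomial minimization is due to Grötschel, Lovász and Schrijver [9]. Combinatorial algorithms were found by Iwata, Fleischer and Fujishige [12] and by Schrijver [21]. These results cover distributive lattices, in time polynomial in the number of join-irreducible elements.

Krokhin and Larose [13] found constructions that preserve tractability for powers of a fixed lattice, and so handled products of pentagons. Kuivinen [14] gave a pseudopolynomial algorithm for products of diamonds, and Fujishige et al. [7] gave a polynomial one. For explicitly given sums of functions of bounded arity on a fixed lattice, linear programming suffices [22].

The closest earlier result is Mizutani's strongly polynomial algorithm for products of modular lattices [18]. It also feeds greedy vectors to the ellipsoid method, and its analysis joins with successive minimizers, as our upward pass does. It builds its chain from the modular rank function by searching each factor, so its running time is polynomial in the total number of elements of the factors. The imbalance lattice has no such rank function. It also has no nontrivial factors, since for $n\ge4$ its top element has just one lower cover. Here the cores take the place of the rank function, and Theorem 4.2 takes the place of the search.

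## 6. Other Applications.

### 6.1. The Rotation Lattice of Binary Trees.

In a join-semidistributive lattice the cores are especially simple. Let $J$ be the set of join-irreducible elements, and let $j_*$ be the unique lower cover of $j\in J$. We represent an element by the members of $J$ below it. We assume that $j\le\bigvee S$ can be decided in time polynomial in $|J|$, for $j\in J$ and $S\subseteq J$.

THEOREM 6.1. *Let $L$ be a join-semidistributive lattice given in this way. Suppose that $[a,a\vee j]$ is distributive whenever $j\in J$ and $j_*\le a$. Then every submodular function $f:L\to\mathbb Q$ can be minimized in time strongly polynomial in $|J|$.*

*Proof.* For $m\lessdot b$, the elements below $b$ but not below $m$ are closed under meets. Their least member $j$ is join-irreducible, since everything strictly below it is below $m$. Thus
$$E(m,b)=\{x:x\ge j\},\qquad m=\bigvee\{j'\in J: j'\le b,\ j'\not\ge j\}.$$
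So the sets $\{x:x\ge j\}$, $j\in J$, form a cover system. The lower covers of $b$ are found by computing the displayed join for each $j$, and keeping the maximal results other than $b$. An interval $[z,b]$ with $z\le m$ is split by $z\vee j$ and $m$.

An ordering is a linear extension $j_1,\dots,j_K$ of $J$, and we claim that $c_k=j_1\vee\cdots\vee j_k$. Each of $j_1,\dots,j_k$ is $k$-supported, so their join is at most $c_k$. If it were smaller, a lower cover of $c_k$ above it would have rank greater than $k$, which is impossible.

Hence each block has the form $[a,a\vee j]$ with $j_*\le a$. Its subintervals $[u,v]$ are distributive, and their join-irreducible elements are among the elements $u\vee j'$, $j'\in J$. So the classical algorithms apply to them. Theorems 3.7, 3.2 and 3.3 complete the proof. □

THEOREM 6.2. *Rational-valued submodular functions can be minimized in time strongly polynomial in $n$ on the Tamari lattice of order $n$, and on the lattice of order-convex subsets of a given $n$-element poset.*

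*Proof.* Both lattices are join-semidistributive [8, 1].

The Tamari lattice consists of the sequences $x$ with $i\le x_i\le n$ such that $x_k\le x_i$ whenever $i\le k\le x_i$, ordered entrywise [11]. Joins are computed by raising violated entries. Its join-irreducible elements are obtained from $\langle1\ 2\cdots n\rangle$ by raising one entry $i$ to a value $k>i$.

For such an element $j$, the conditions $j_*\le a$ and $j\not\le a$ mean that $a_i=k-1$. Let $P=\{s\le i:a_s=k-1\}$, and obtain $b$ from $a$ by raising the entries in $P$ to $a_k$. Then $b$ is in the lattice. Indeed, for $s\in P$, all entries of $b$ in positions $s,\dots,a_k$ are at most $a_k$. And if $s'\notin P$ has $s'\le s\le a_{s'}$ for some $s\in P$, then $a_{s'}\ge k$, so $a_{s'}\ge a_k$.

Thus $a\vee j\le b$. In any $y\in[a,b]$, raising an entry $s\in P$ above $k-1$ forces it, and every earlier entry of $P$, to equal $a_k$. So $[a,b]$ is a chain.

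For order-convex sets, the join-irreducible elements are the singletons. Let $A$ be convex and $j\notin A$. By symmetry, assume that no element of $A$ lies above $j$. Then $j$ is maximal in the convex hull of $A\cup\{j\}$, and every other new element of the hull lies above an element of $A$. If $Y$ lies in $[A,A\vee\{j\}]$, it therefore contains each new element that is below one of its members. It follows that this interval is closed under unions, and so is distributive. □

### 6.2. Constrained and Joint Design of Codes.

Intervals of path lattices are path lattices: for $[a,b]$, use the rules $\max(\varphi_t,a_t)$ and the top $b$. Products are path lattices too, by absorbing the boundary values into the rules and concatenating the sequences.

Theorem 5.3 therefore finds, for any submodular cost, the best code that is at least as balanced as a given one. In other words, it evaluates the monotonization $f^{mon}$ of [19, §5.1]. It also minimizes any jointly submodular cost of $k$ codes on $n$ symbols, in time strongly polynomial in $k$ and $n$.

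Two questions remain. One is whether Theorem 5.3 has a combinatorial proof with a practical running time. The other is whether the distributivity hypothesis in Theorem 6.1 can be dropped. Inequality (3.1) holds without it, but our argument then gives no polynomial bound on the recursion.
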